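# Learning a Minor-Free Graph for a Planar Ising Model Is Hard Unless NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact inference in a zero-field Ising model over $N$ spins takes polynomial time when its graph is planar or $K_5$-minor-free. We show that, unless NP = RP, such a graph cannot be found from samples in polynomial time. This holds even when the samples come from a fully observed planar ferromagnet with one fixed interaction strength and any graph that fits approximately is accepted. For every fixed $\delta>0$, it is hard to return a graph on the observed spins that excludes a fixed minor and supports a Markov random field within Kullback–Leibler divergence $N^{1-\delta}$ of the source. The hard models have unbounded degree, but any degree bound growing faster than $\log N$ suffices, and this threshold is sharp. In contrast, for a source of bounded treewidth with arbitrary interactions, an accurate graph of treewidth $O(\log N)$ can be learned in polynomial time. Together the two results give a dichotomy for structure learning over minor-closed families.

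## 1 Introduction

A graph $G=(V,E)$ with $N$ vertices and interactions $(J_e,\ e\in E)$ defines the *zero-field Ising model*

$$
P(X)=\frac1Z\exp\Big(\sum_{e=\{v,w\}\in E}J_ex_vx_w\Big),\qquad X\in\{\pm1\}^V. \tag{1}
$$

Algorithms for computing $Z$ or sampling from (1) take $G$ as input. We study the step before that. Given only independent samples from $P$, and the promise that $G$ belongs to a tractable family, we want a tractable graph that explains the samples. It need not be $G$ itself.

**Related work.** For trees both steps are easy, since the algorithm of Chow and Liu (1968) finds the best tree. Narasimhan and Bilmes (2004) and Chechetka and Guestrin (2007) learn junction trees of bounded width, with guarantees under a strong connectivity assumption. For general potentials, treewidth is also the limit of tractable inference under complexity assumptions (Chandrasekaran et al., 2008).

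At zero field, inference goes well beyond bounded treewidth. It is polynomial on planar graphs (Kasteleyn, 1963; Fisher, 1966). Likhosherstov, Maximov and Chertkov (2019) extended this to graphs with a *$c$-nice decomposition*. These are glued from planar pieces and pieces of size at most $c$ along at most three vertices, and they include all $K_5$-minor-free graphs. Planar samplers continue to be developed (Liu et al., 2026). For an unknown graph, Johnson et al. (2016) proposed a greedy planar analogue of the Chow–Liu algorithm, which carries no general guarantee.

General methods recover $G$ at a cost exponential in the total interaction strength at a vertex (Vuffray et al., 2016; Klivans and Meka, 2017). Exact recovery does need exponentially many samples (Santhanam and Wainwright, 2012). That obstacle disappears when one only asks for a good fit, for which polynomially many samples suffice at every temperature (Devroye et al., 2020).

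The closest hardness results we know concern other tasks: fitting bounded treewidth to arbitrary data (Srebro, 2003), Bayesian networks with few parameters (Chickering et al., 2004; Bhattacharyya et al., 2025), and fields with hidden variables (Bogdanov et al., 2008).

**Contribution.** We prove that planar models have no efficient analogue of the Chow–Liu algorithm unless NP = RP (Theorem 1). The source may be a ferromagnet at any fixed temperature. The learner may use arbitrary clique potentials and any graph excluding a fixed minor, and it may err by $N^{1-\delta}$ in Kullback–Leibler divergence. The empty graph already achieves error $N\ln2$. With a smaller error allowance, hardness persists for outputs with clique minors as large as $N^{1/2-\delta}$.

Two sharp boundaries follow under the same assumption. Among minor-closed families, this form of learning is possible exactly for those of bounded treewidth (Theorem 3). For planar ferromagnets with a fixed interaction strength, it is possible at degree $O(\log N)$ and impossible at degree $\omega(\log N)$ (Theorem 4).

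These results concern learners that return a graph. They do not rule out learners that only have to generate new samples.

**Relation to other constructions.** An external field can be written as an apex spin, as in the approximation schemes of Globerson and Jaakkola (2007) and Likhosherstov et al. (2019). Yarkony et al. (2011) restore planarity by placing copies of the apex in the faces. Covering vertices by few faces is NP-hard (Bienstock and Monma, 1988; Mohar, 2001). Our reduction arranges for the copies of the apex to agree in every sample, so that the data do not reveal which faces hold them. Hiding a hard instance in events too rare to sample, with a threshold at degree $\log N$, was used for identity testing by Bezáková et al. (2019). The main work here is to show that every accurate graph without a large clique minor certifies a small cover.

**Structure.** Section 2 states and proves the main theorem. Section 3 applies it to minor-closed families and Section 4 to the dependence on the degree. Section 5 concludes. Two supporting proofs are in the appendices.

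## 2 Reduction

Subsection 2.1 states the result and Subsection 2.2 builds the hard models. Subsections 2.3 and 2.4 give the probabilistic and graph-theoretic halves of the argument, which Subsection 2.5 combines.

### 2.1 Structure learning and the main result

A distribution $Q$ on $\{\pm1\}^V$ is *Markov on* a graph $H$ if $X_A$ and $X_B$ are independent given $X_S$ whenever $S$ separates $A$ from $B$ in $H$. This includes every Ising model on $H$, with or without fields, and every product of clique potentials. Define

$$
D(P,Q)=-2\ln\sum_X\sqrt{P(X)Q(X)},\qquad \operatorname{err}(P,H)=\inf_{Q\text{ Markov on }H}D(P,Q).
$$

Here $D$ is the Rényi divergence of order $1/2$. It is at most the Kullback–Leibler divergence in either direction. It is related to total variation distance by

$$
1-e^{-D/2}\le d_{TV}\le\sqrt D. \tag{2}
$$

A lower bound on $\operatorname{err}$ therefore gives a lower bound in each of these senses.

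The *Hadwiger number* $h(H)$ is the largest $t$ such that $K_t$ is a minor of $H$. Planar graphs have $h\le4$.

**Theorem 1.** *Fix $J>0$ with $e^{2J}$ rational, $\delta\in(0,1/2)$, and a function $\Delta$ with $\Delta(N)/\log N\to\infty$. Suppose a randomized algorithm running in time polynomial in $N$ has the following property for all large $N$. For every planar $G$ with $N$ vertices and maximum degree at most $\Delta(N)$, given independent samples from the model $P$ of (1) with all $J_e=J$, it returns with probability at least $1/2$ a graph $H$ on $V$ such that*

$$
h(H)\le N^{1/2-\delta}\qquad\text{and}\qquad\operatorname{err}(P,H)\le\frac{N^{1-\delta}}{h(H)^2}. \tag{3}
$$

*Then NP = RP.*

For large $N$ the true graph satisfies (3) with error zero, so a valid output always exists.

### 2.2 Splitting an apex into planar hubs

We reduce from the following problem. The proof is in Appendix A.

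**Lemma 1.** *Let $T$ be a simple plane triangulation with $n$ vertices, maximum degree at most $48$, and a vertex $z$ of degree $3$. Given $T$ and $1\le k<n$, it is NP-hard to decide whether $T$ has a vertex cover of size at most $k$.*

If such a cover exists, then there is one of size exactly $k$ that avoids $z$. Indeed, a cover contains at least two of the three mutually adjacent neighbors of $z$. We can exchange $z$ for the third and then add vertices as needed.

Moreover, every vertex cover of $T$ induces a connected subgraph. The neighbors of an omitted vertex form a cycle inside the cover, so any path can be rerouted around that vertex.

**Skeleton and tiles.** Fix an even $\ell\ge2$. The *skeleton* $\Sigma$ is the dual of $T$ with $\ell$ new vertices inserted into every edge. It is a subdivision of a $3$-connected cubic graph. We call the subdivided edges *walls* and the inserted vertices *inner*. Faces of $\Sigma$ correspond to vertices of $T$, and walls to edges of $T$. A vertex cover of $T$ is thus a set of faces that includes a side of every wall.

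Draw $\Sigma$ with $z$ as the outer face. Choose four inner vertices on this face, not all on one wall. In clockwise order they are the north, east, south and west *ports*.

A *tile* consists of a copy of $\Sigma$ and $k$ further vertices called *hubs*. It has $s\le6n\ell$ vertices. Arrange $L^2$ tiles in an $L\times L$ array, and join the facing ports of neighboring tiles by edges. Call the resulting graph $G_0$. It has $N=L^2s$ vertices, and its hubs are isolated.

**The planar model.** Let $K$ be a vertex cover of size $k$ avoiding $z$. In each tile, place one hub in each face of $K$. Join every skeleton vertex to exactly one hub in an incident face. If both sides of a wall contain a hub, let its inner vertices alternate between the two.

The resulting graph $G_K$ is planar. Skeleton vertices have degree at most $4$, and hubs have degree at most $48(\ell+1)$. Let $P_K$ be the model (1) on $G_K$ with all interactions equal to $J$.

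**The apex model.** Let $P_*$ be $P_K$ conditioned on the event that the hubs within each tile agree. This distribution can be described without $K$. Replace the hubs of each tile by one apex adjacent to the whole skeleton of that tile. Draw a configuration of this ferromagnet, and copy each apex spin $k$ times. In particular, $P_*$ is defined whether or not a cover exists.

Put $\gamma=\tanh^3J$ and $\zeta=e^{8J}ke^{-\gamma\ell}$.

**Lemma 2.** *Under $P_K$, conditioned on any values of the spins outside a tile, the hubs of that tile agree with probability at least $1-\zeta$. Consequently, $d_{TV}(P_K,P_*)\le L^2\zeta$.*

*Proof.* First consider the tile in isolation. Two hubs on opposite sides of a wall are joined by $\ell/2$ internally disjoint paths of length three. On the union of these paths, their effective interaction is
$$\tfrac{\ell}{2}\operatorname{artanh}\gamma\ge\gamma\ell/2,$$
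so they disagree with probability at most $e^{-\gamma\ell}$. By Griffiths' inequality, adding the other ferromagnetic edges cannot increase this probability. Since $T[K]$ is connected, a union bound over a spanning tree shows that all hubs agree except with probability $ke^{-\gamma\ell}$.

Outside spins act on the tile through at most four edges. Conditioning on them multiplies any probability by at most $e^{8J}$. A union bound over the tiles gives the last claim. ∎

### 2.3 Conditioning on the spins outside a defect

Let $H$ be any graph on $V(G_0)$, and put $C=24\cdot48$. We assume that $\Sigma$ has more than $C$ vertices. A tile with vertex set $U$ is *sound* in $H$ if both of the following hold:

1. Every edge of $G_0$ with an end in $U$ belongs to $H$.
2. The graph $H[U]-S$ is connected for every set $S\subseteq U$ of at most $C$ skeleton vertices.

The second condition reflects the fact that a bounded number of skeleton spins cannot determine the value of the hubs.

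**Lemma 3.** *There is $c=c(J)>0$ such that the following holds whenever $\zeta\le c$. For every unsound tile $U$ there is a set $B$, equal to $U$ or to the two ends of an edge of $G_0$ meeting $U$, such that*

$$
D\big(P_K(\cdot\mid y),\,Q(\cdot\mid y)\big)\ge c
$$

*for every $Q$ Markov on $H$ and every configuration $y$ outside $B$ with $Q(y)>0$.*

*Proof.* Consider $2\times2$ tables with nonnegative entries of sum at most one. Their determinants differ by at most their entrywise $\ell_1$ distance. By (2), it suffices to find a table of probabilities of four disjoint events whose determinant is zero under $Q(\cdot\mid y)$ and at least a positive constant under $P_K(\cdot\mid y)$.

*Case 1: an edge $\{u,v\}$ of $G_0$ is missing from $H$.* Take $B=\{u,v\}$. Under $Q(\cdot\mid y)$ the two spins are independent, so their joint table has determinant zero. Under $P_K(\cdot\mid y)$ the table is proportional to $\exp(Jx_ux_v+\alpha x_u+\beta x_v)$ with $|\alpha|,|\beta|\le3J$. Its determinant is at least $(e^{2J}-e^{-2J})/(16e^{14J})$.

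*Case 2: $H[U]-S$ is disconnected.* Then some skeleton vertex $v\notin S$ and some hub $u$ lie in different components. Take $B=U$, and consider the table

$$
p(a,b)=\Pr(x_v=a,\ x_u=b,\ X_S\equiv+1\mid y).
$$

The set $S\cup(V\setminus U)$ separates $v$ from $u$ in $H$, so the determinant under $Q$ is zero.

Under $P_K$, first condition also on the hubs of $U$ agreeing. Write
$$m_b=\Pr(x_u=b,\ X_S\equiv+1),\qquad \pi_b=\Pr(x_v=+1\mid x_u=b,\ X_S\equiv+1).$$
The determinant equals $m_+m_-(\pi_+-\pi_-)$.

Let $\lambda=1/(1+e^{8J})$. Flipping the whole tile changes at most four interactions, so each hub value has probability at least $\lambda$. A skeleton spin has at most four neighbors, so it takes each value with probability at least $\lambda$ given all other spins. Hence $m_\pm\ge\lambda^{C+1}$ and $\pi_\pm\in[\lambda,1-\lambda]$.

Changing $b$ from $-1$ to $+1$ raises the field at every skeleton vertex by $2J$. The change at $v$ multiplies the odds of $x_v=+1$ by $e^{4J}$. By the FKG inequality, the other changes do not decrease these odds. Therefore

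$$
\pi_+-\pi_-=\pi_+(1-\pi_-)-\pi_-(1-\pi_+)\ge\lambda^2(1-e^{-4J}).
$$

The determinant is thus at least $\lambda^{2C+4}(1-e^{-4J})$. By Lemma 2, removing the extra conditioning changes it by at most $2\zeta$. A sufficiently small $c$ proves the lemma. ∎

These local errors add up when $H$ is sparse. We use the theorem of Kostochka (1984) and Thomason (1984): a graph with no $K_t$ minor has average degree $O(t\sqrt{\log t})$.

**Lemma 4.** *Suppose $\zeta\le c$ and $m$ tiles are unsound in $H$. Then, for some $c'=c'(J)>0$,*

$$
\operatorname{err}(P_K,H)\ge\frac{c'\,m}{s\,h(H)\ln N}.
$$

*Proof.* Classify the tiles by their two coordinates modulo $4$. One class contains $m_1\ge m/16$ unsound tiles. Their sets $B$ from Lemma 3 are disjoint, and no edge of $G_K$ joins two of them.

The union of these sets has at most $m_1s$ vertices, so it spans $O(m_1s\,h(H)\ln N)$ edges of $H$. By Turán's theorem we can keep
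$$m_2=\Omega\big(m_1/(s\,h(H)\ln N)\big)$$
of the sets so that no edge of $H$ joins two of them either.

Let $Q$ be Markov on $H$, and condition on a configuration $y$ outside the retained sets. Under both $P_K$ and $Q$, these sets are mutually independent. The conditional law of each one equals its law given all spins outside it. Since $D$ is additive over product distributions, Lemma 3 gives

$$
\sum_X\sqrt{P_K(X)Q(X)}\le e^{-cm_2/2}\sum_y\sqrt{P_K(y)Q(y)}\le e^{-cm_2/2}.
$$

Hence $D(P_K,Q)\ge cm_2$. ∎

### 2.4 Clique minors and vertex covers

A tile $U$ is *crossed* if $H[U]$ contains two disjoint paths, one joining its north and south ports and the other joining its west and east ports.

**Lemma 5.** *Let $h=h(H)\le L/2$. If every sound tile is crossed, then at least $L^2/(16h)$ tiles are unsound.*

*Proof.* The array contains at least $L^2/(16h^2)$ disjoint blocks of $2h\times2h$ tiles. Suppose some block has at most $h$ unsound tiles. Then it has $h$ rows and $h$ columns consisting entirely of sound tiles.

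Concatenate the west–east paths along each of these rows, and the north–south paths along each of these columns. The edges between tiles are present by soundness. This gives $2h$ disjoint paths.

In the tile where a chosen row meets a chosen column, the skeleton is a connected subgraph of $H$. It therefore contains a path between the two paths, with no internal vertex on either. Contracting gives a $K_{h,h}$ minor, and hence a $K_{h+1}$ minor, which is impossible. So each block has more than $h$ unsound tiles. ∎

For an uncrossed tile we use the Two Paths Theorem (Seymour, 1980; Shiloach, 1980; Thomassen, 1980). Write $\partial A$ for the set of vertices outside $A$ that have a neighbor in $A$.

> Let $s_1,t_1,s_2,t_2$ be distinct vertices of a graph. The existence of disjoint $s_1$–$t_1$ and $s_2$–$t_2$ paths can be decided in polynomial time. If they do not exist, there is a family of disjoint, pairwise nonadjacent vertex sets $A$, avoiding the four vertices and satisfying $|\partial A|\le3$, such that deleting every $A$ and making every $\partial A$ a clique gives a planar graph.

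**Lemma 6.** *If some tile is sound and not crossed in $H$, then $T$ has a vertex cover of size at most $k$.*

*Proof.* Apply the theorem to $H[U]$ and the four ports. Discard empty sets from the family, and let $H'$ be the resulting planar graph.

*Step 1: every $\partial A$ contains a hub.* Otherwise $\partial A$ consists of at most three skeleton vertices. One of the four ports lies outside $A\cup\partial A$, so $H[U]-\partial A$ is disconnected. This contradicts soundness.

*Step 2: $H'$ retains the faces of the skeleton.* By Step 1, the set $S=\partial A\cap V(\Sigma)$ has at most two vertices. The set $A\cap V(\Sigma)$ is a union of components of $\Sigma-S$.

Since $\Sigma$ subdivides a $3$-connected graph, all remaining branch vertices lie in one component of $\Sigma-S$. The only other possible component is the segment strictly between two vertices of $S$ on the same wall. The set $A$ cannot contain the first component, because all four ports would then lie on one wall.

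Thus $A$ either misses $\Sigma$ or meets it in one such segment. In the second case, $H'$ contains an edge that replaces the segment. So $H'$ contains a subdivision $\Sigma'$ of the dual of $T$.

Draw $H'$ on the sphere. By Whitney's uniqueness theorem for $3$-connected planar graphs, the faces of $\Sigma'$ correspond to the vertices of $T$ as before. Let $K'$ be the set of faces that contain a hub of $H'$. Then $|K'|\le k$.

*Step 3: every wall has a side in $K'$.* Suppose first that some $A$ meets the wall. The hub in $\partial A$ is adjacent in $H'$ to two distinct vertices of that wall. The only faces incident with both vertices are the two sides of the wall, so the hub lies in one of them.

Now suppose that no $A$ meets the wall and neither side contains a hub. Then no inner vertex of the wall is adjacent to a hub in $H'$. By Step 1, no such vertex belongs to any $\partial A$. Its neighborhood is therefore the same in $H[U]$ and in $H'$, and consists of skeleton vertices on the two faces beside the wall.

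These two faces have at most $2\cdot48(\ell+1)$ vertices in total. The planar subgraph induced on them has degree sum at most
$$12\cdot48(\ell+1)\le C\ell.$$
Hence one of the $\ell$ inner vertices has at most $C$ neighbors in $H[U]$, all in the skeleton. Deleting those neighbors separates it from the hubs, which contradicts soundness.

Thus $K'$ is a vertex cover. ∎

### 2.5 Proof of Theorem 1

Suppose the learner runs in time $N^a$. Let $(T,k)$ be an instance of Lemma 1, with $n$ large. Put
$$b=\lceil3/\delta\rceil,\qquad L=n^b,$$
and choose an even $\ell=O(\log n)$ with $\gamma\ell\ge(a+2)(2b+2)\ln n$.

For large $n$ we have $s\le n^2$, and hence

$$
n^{2b}\le N\le n^{2b+2},\qquad s\le N^{\delta/3},\qquad L^2\zeta\le e^{8J}N^{-a-1}. \tag{4}
$$

Also $48(\ell+1)=O(\log N)$, which is at most $\Delta(N)$ for large $n$.

Ferromagnetic zero-field models on arbitrary graphs can be sampled in polynomial time to any inverse-polynomial total variation error (Jerrum and Sinclair, 1993; Randall and Wilson, 1999). The following procedure therefore runs in polynomial time.

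1. Generate $N^a$ independent samples from $P_*$, each with error at most $N^{-a-1}$.
2. Run the learner on them for at most $N^a$ steps. Reject if it returns no graph on $V(G_0)$.
3. Accept if and only if the returned graph $H$ has a sound tile that is not crossed.

Soundness can be checked by enumerating the sets $S$, since $C$ is constant.

If $T$ has no cover of size at most $k$, Lemma 6 shows that the procedure never accepts.

Otherwise, choose a cover $K$ of size $k$ avoiding $z$. The model $P_K$ satisfies the learner's promise. By Lemma 2 and (4), the generated list is within total variation $O(1/N)$ of a list of samples from $P_K$. So with probability at least $1/3$, the output satisfies (3) for $P=P_K$.

Consider such an output and write $h=h(H)$. By (4), $L\ge N^{1/2-\delta/6}\ge2h$. If the procedure rejected, every sound tile would be crossed. Lemmas 4 and 5 would then give

$$
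\operatorname{err}(P_K,H)\ge\frac{c'L^2}{16\,s\,h^2\ln N}
=\frac{c'N}{16\,s^2h^2\ln N}
\ge\frac{c'N^{1-2\delta/3}}{16\,h^2\ln N}
>\frac{N^{1-\delta}}{h^2},
$$

contradicting (3). The procedure therefore accepts with probability at least $1/3$. The NP-hard problem of Lemma 1 is in RP, so NP = RP. ∎

**Remark.** Mixtures do not help. If $Q$ is a mixture of $M$ distributions $Q_j$, subadditivity of the square root and the Cauchy–Schwarz inequality give
$$\min_jD(P,Q_j)\le D(P,Q)+\ln M.$$
Suppose the learner returns polynomially many graphs of Hadwiger number at most $h\le N^{1/2-\delta}$. Suppose also that a mixture of at most $\exp(N^{1-\delta}/h^2)$ fields on them has error at most $N^{1-\delta}/h^2$. Then one of the graphs satisfies (3) with $\delta/2$ in place of $\delta$, and the reduction can test them all. This covers up to $N^{1-\delta}/h^2$ hidden binary variables with arbitrary neighborhoods.

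## 3 Application: minor-closed families

A graph with a $c$-nice decomposition is a subgraph of a clique-sum of planar graphs and graphs with at most $c$ vertices. Its Hadwiger number is at most $\max(c,4)$. Theorem 1 therefore applies to learners whose output lies in the family of Likhosherstov et al. (2019), and in particular to $K_5$-minor-free outputs. It also applies to outputs of bounded genus or of treewidth $O(\log N)$.

Sources of bounded treewidth behave differently. The next theorem needs no bound on the interactions and no connectivity assumption, at the price of a logarithmic factor in the width. It is proved in Appendix B using an entropy inequality of Chechetka and Guestrin (2007).

**Theorem 2.** *Fix $w\ge1$. Given $\varepsilon>0$ and samples from any distribution $P$ on $\{\pm1\}^N$ that is Markov on a graph of treewidth at most $w$, one can find in time polynomial in $N$ and $1/\varepsilon$, with probability at least $2/3$, a graph $H$ of treewidth less than $(w+1)(\log_2N+1)$ such that $\mathrm{KL}(P\|Q)\le\varepsilon$ for some $Q$ Markov on $H$.*

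**Theorem 3.** *Assume NP ≠ RP. Let $\mathcal F$ be a minor-closed family and let $\delta\in(0,1/2)$. A polynomial-time learner that achieves (3) with probability at least $1/2$, for all sufficiently large zero-field Ising models on graphs in $\mathcal F$, exists if and only if $\mathcal F$ has bounded treewidth.*

*Proof.* If the treewidth is bounded, apply Theorem 2 with $\varepsilon=1$. The output has $h(H)=O(\log N)$ and $\operatorname{err}(P,H)\le1$.

Otherwise $\mathcal F$ contains every planar graph, because excluding a planar minor bounds the treewidth (Robertson and Seymour, 1986). Theorem 1 then applies. ∎

## 4 Application: dependence on the degree

Consider planar models with all interactions equal to a fixed $J$, as in Theorem 1. There are $2^{O(N\log N)}$ such models. Standard hypothesis selection finds one within total variation $\varepsilon$ of the source from $O(N\log N/\varepsilon^2)$ samples, whatever the degrees (Devroye and Lugosi, 2001). The following threshold is therefore purely computational.

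**Theorem 4.** *For these models with maximum degree at most $\Delta$, guarantee (3) can be achieved for large $N$, with probability at least $1/2$, in time $N^{O(1)}2^{O(\Delta)}$. Unless NP = RP, it cannot be achieved in time $N^{O(1)}2^{o(\Delta)}$.*

*Proof.* For fixed $J$, the algorithm of Klivans and Meka (2017) recovers $G$ exactly within the first time bound.

Suppose time $N^{O(1)}2^{g(\Delta)}$ were possible with $g(\Delta)=o(\Delta)$. We may take $g$ nondecreasing. Let $\Delta(N)$ be the largest $\Delta\le N$ with $g(\Delta)\le\log_2N$. Then $\Delta(N)/\log N\to\infty$, and the learner runs in polynomial time on graphs of degree at most $\Delta(N)$. Theorem 1 gives NP = RP. ∎

## 5 Conclusion

Setting the field to zero extends exact inference from bounded treewidth to planar and $K_5$-minor-free graphs. Unless NP = RP, it gives no such extension for structure learning. A planar ferromagnet can imitate an external field with a few spins that agree in all of polynomially many samples. Fitting those spins back into a graph without a large clique minor is as hard as finding a minimum vertex cover. Guarantees for planar structure learning therefore require assumptions beyond planarity, such as a logarithmic bound on the degree at fixed temperature.

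## Appendix A. Proof for Lemma 1

Vertex cover is NP-hard on $2$-connected cubic planar graphs (Mohar, 2001). Let $F$ be such a graph, drawn in the plane.

Inside each face $w_1\dots w_r$, add a cycle $a_1b_1\dots a_rb_r$. Join $a_i$ to $w_i$, and join $b_i$ to $w_i$ and $w_{i+1}$. Triangulate the inside of the new cycle in a zigzag, adding at most two chords at each vertex. The result is a simple triangulation of maximum degree at most $12$ that contains $F$ as an induced subgraph. Let $m$ be the number of new vertices.

Assign the face $a_iw_ib_i$ to $a_i$ and the face $b_iw_iw_{i+1}$ to $b_i$. These faces are distinct. For each new vertex $x$, with assigned face $xyy'$, insert vertices $p,q,q'$ and edges

$$
qx,\ qy,\ qq',\qquad q'x,\ q'y,\ q'y',\qquad px,\ pq,\ pq'.
$$

This gives a simple triangulation $T$. An insertion raises the degree of each corner of its face by at most three, so all degrees are at most $48$. Each vertex $p$ has degree $3$, and any one of them can serve as $z$.

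The vertices outside $F$ are partitioned into $m$ cliques $\{x,p,q,q'\}$. A cover of $T$ contains a cover of $F$ and at least three vertices of each clique. Conversely, a cover of $F$ together with all vertices $x,q,q'$ covers $T$. So $F$ has a cover of size at most $k_0\le|V(F)|$ exactly when $T$ has one of size at most $k=k_0+3m$. Finally, $1\le k<|V(F)|+4m=n$. ∎

## Appendix B. Proof for Theorem 2

Let $P$ be Markov on a graph $G$ of treewidth at most $w$. We identify vertex sets with their spins, and write $\operatorname{Ent}$ for entropy and $I$ for mutual information.

Fix $\eta>0$. With polynomially many samples, we can estimate all conditional mutual informations involving at most $2w+2$ spins to within $\eta$, with probability at least $2/3$. Assume these estimates succeed.

**Clusters.** Fix $S$ with $|S|\le w+1$. Call a nonempty $Y\subseteq V\setminus S$ with $|Y|\le w+1$ *tight* if every split of $Y$ into two nonempty parts has estimated mutual information greater than $\eta$ given $S$. Singletons are tight. The *clusters of $S$* are the connected components of the hypergraph of tight sets.

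A set meeting two components of $G-S$ is not tight. Each cluster therefore lies in one component of $G-S$.

Let $A$ be a cluster and put $B=V\setminus(S\cup A)$. We claim that

$$
I(A;B\mid S)\le\theta,\qquad\text{where }\theta=2wN\eta. \tag{5}
$$

Any $Y\subseteq V\setminus S$ of size at most $w+1$ breaks into tight sets through at most $w$ splits, each of true conditional mutual information at most $2\eta$. Each resulting set lies in $A$ or in $B$. Subadditivity of entropy gives

$$
I(Y\cap A;\,Y\cap B\mid S)\le2w\eta. \tag{6}
$$

Since $G-S$ has treewidth at most $w$, its vertices can be ordered so that each $v$ is separated from the other earlier vertices by a set $\Pi_v$ of at most $w$ earlier vertices. Thus

$$
\operatorname{Ent}(A\cup B\mid S)=\sum_{v\notin S}\operatorname{Ent}(v\mid\Pi_v,S),\qquad
\operatorname{Ent}(A\mid S)\le\sum_{v\in A}\operatorname{Ent}(v\mid\Pi_v\cap A,S),
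$$

and the same inequality holds for $B$. In the resulting bound on $I(A;B\mid S)$, a vertex $v\in A$ contributes $I(v;\Pi_v\cap B\mid\Pi_v\cap A,S)$. By (6) with $Y=\{v\}\cup\Pi_v$, this is at most $2w\eta$. Vertices of $B$ are treated symmetrically, which proves (5).

**Recursion.** Start with $(R,W)=(V,\varnothing)$. A call on $(R,W)$ does the following.

1. Find $S\subseteq V$ with $|S|\le w+1$ such that each of its clusters contains at most $|R|/2$ vertices of $R$.
2. Put $W'=W\cup(S\cap R)$, and make $W'$ a clique of $H$.
3. For each cluster $A$ meeting $R$, make a call on $(A\cap R,W')$.

A set $S$ as in step 1 exists, because some bag of a tree decomposition of $G$ is a balanced separator for $R$. It can be found by enumeration. There are at most $\log_2N+1$ levels. The sets $W'$ form a tree decomposition of $H$ of the claimed width.

**Error.** We show by induction that a call at depth $j$ satisfies

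$$
I(R;O\mid W)\le j\theta,\qquad\text{where }O=V\setminus(R\cup W). \tag{7}
$$

At depth zero, $O$ is empty. For a child $R'=A\cap R$, the vertices outside $R'\cup W'$ form the set $O\cup(B\cap R)$. The chain rule gives

$$
I\big(R';O\cup(B\cap R)\mid W'\big)=I(R';O\mid W')+I(R';B\cap R\mid W',O).
$$

The first term is at most $I(R;O\mid W)$. The second conditions on $S$ and on the remaining parts of $A$ and $B$, so it is at most $I(A;B\mid S)\le\theta$. This proves (7).

Let $Q$ be the product of $P(X_{S\cap R}\mid X_W)$ over all calls, with conditionals on null events chosen arbitrarily. It is a product of clique potentials of $H$, so it is Markov on $H$.

List the calls in depth-first order. The vertices placed before a call include $W$ and lie outside $R$. By the chain rule, that call contributes at most $I(R;O\mid W)$ to $\mathrm{KL}(P\|Q)$. At most $N$ calls have $S\cap R\ne\varnothing$. Therefore

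$$
\mathrm{KL}(P\|Q)\le N(\log_2N+1)\,\theta.
$$

Taking $\eta=\varepsilon/\big(2wN^2(\log_2N+1)\big)$ completes the proof. ∎

## Appendix C. Future Work

Our proofs leave two questions open.

1. The reduction uses a small number of spins of high degree. Does hardness persist for planar graphs of bounded degree with unbounded interactions?
2. Can a planar zero-field model with interactions of both signs be learned efficiently if the output may contain polynomially many hidden spins, or may be an arbitrary sampler?
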